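# The Parallel Time of Training Mean-Field Networks Has Exponent One in the Condition Number, Unless All Circuits Parallelize

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel Picard methods run mean-field Langevin dynamics in a number of rounds that is logarithmic in the dimension and the accuracy. The number of rounds remains proportional to the condition number $\kappa$, the ratio of the smoothness constant to the log-Sobolev constant. We ask whether any parallel algorithm with full access to the training data can reduce this factor.

We consider two-layer tanh networks with weight decay and logistic, squared or linear loss, under uniform log-Sobolev inequalities. We allow quasi-polynomially many processors and ignore time factors that are polylogarithmic in the input size. For every $\theta<1$, we prove that the optimal weight distribution can be approximately sampled in parallel time $\kappa^\theta$ **if and only if** every Boolean circuit of depth $T$ can be rebuilt with depth $T^\theta$. Hence the Picard exponent is optimal unless every polynomial-time problem has circuits of depth $O(n^\gamma)$ for every $\gamma>0$.

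The proof turns a circuit of size $S$ and depth $T$ into a training set of quasi-polynomial size with $\kappa\le T\,\mathrm{polylog}(S)$. These are worst-case instances with weak interaction between neurons.

## 1 Introduction

Training a two-layer network in the mean-field regime with noisy gradients amounts to minimizing
$$\mathcal L(\mu)=F(\mu)+\int\mu\log\mu$$
over distributions $\mu$ of a neuron's weights, where $F$ is convex. The associated gradient flow is the *mean-field Langevin dynamics* (MFLD),
$$\mathrm dX_t=-\nabla\frac{\delta F(\mu_t)}{\delta\mu}(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad \mu_t=\mathrm{Law}(X_t).$$
It converges exponentially under a uniform log-Sobolev inequality (LSI) with constant $\alpha$ [NWS22, Chi22]. Its particle approximation has a similar guarantee [NLK+25].

Okamoto, Zhou and Suzuki [OZS26] showed that this computation can be parallelized in time, building on Picard methods for ordinary Langevin sampling [ACV24, ZS25]. Their method takes $O(\log(d/\varepsilon^2))$ rounds when $\alpha$ and the smoothness $L$ are held fixed. With these parameters restored, the count is proportional to $\kappa=L/\alpha$. This is the same factor that sequential MFLD pays. It is often the dominant one, since the standard bounds on $1/\alpha$ for neural networks are exponential in the inverse temperature.

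Oracle lower bounds cannot decide whether this factor is necessary for training a network. They rely on hiding information, and a training set hides nothing. An algorithm that reads the data need not evaluate gradients at all. For an explicit quadratic potential, for example, parallel linear algebra [Csa76] removes the polynomial dependence on $\kappa$. We therefore study the following question.

*Given the training set, can any parallel algorithm train a mean-field network in time polynomially smaller than $\kappa$?*

### 1.1 Contributions

**Networks that perform arbitrary computations.** From a Boolean circuit of size $S$ and depth $T$ we build a tanh network and a training set of size $2^{\mathrm{polylog}(S)}$ (Theorem 3.1). The circuit's input affects only the labels. The network satisfies the smoothness assumption and all three LSI assumptions of [OZS26], with $\kappa\le T\,\mathrm{polylog}(S)$. One approximately optimal neuron reveals the circuit's output.

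**The parallel exponent under LSI.** With quasi-polynomially many processors and up to polylogarithmic factors, parallel time $\kappa^\theta$ for these networks is equivalent to a depth reduction $T\mapsto T^\theta$ for all circuits (Theorem 3.2). The complexity assumption behind our lower bound is thus necessary as well as sufficient. It also follows that the infimal exponent is either $0$ or $1$ (Corollary 3.3). For the linear loss, these are statements about ordinary sampling from an explicit potential under an LSI.

**The rate without LSI.** Without an LSI, [OZS26] reach averaged Fisher information $\varepsilon^2$ from initial divergence $\Delta$ in about $L\Delta/\varepsilon^2$ rounds. Lowering the exponent of this ratio would imply the same depth reduction (Theorem 3.5).

**Table 1.** Bounds related to the parallel cost of Langevin sampling. The last two rows assume that no depth reduction $T\mapsto T^\theta$ with $\theta<1$ exists (Definition 2.4). They hold up to factors polylogarithmic in the instance size.

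| Reference | Access | Setting | Result |
|---|---|---|---|
| [OZS26] | gradient oracle | MFLD, LSI | $\tilde O(\kappa)$ rounds suffice |
| [Dog26] | derivative oracle | strongly log-concave, fixed $\kappa$ | $\Omega(\log d)$ rounds |
| [ZS26] | first-order oracle | LSI | $\Omega(\kappa)$ queries in total |
| Theorem 3.2 | training set | tanh networks, LSI | time $\kappa^\theta$ is impossible for $\theta<1$ |
| Theorem 3.5 | training set | tanh networks, Fisher information | time $(L\Delta/\varepsilon^2)^\theta$ is impossible for $\theta<1$ |

### 1.2 Relation to Prior Work

**Lower bounds for sampling and optimization.** Zhou and Suzuki [ZS26] proved that sampling under an LSI takes $\Omega(\kappa)$ queries. This does not restrict the number of rounds when $\kappa$ queries fit in one round. Dogariu [Dog26] determined the order of the number of rounds at fixed $\kappa$. Yue, Fang and Lin [YFL23] ruled out acceleration under the Polyak–Łojasiewicz condition. All of these are oracle results.

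In the circuit model, Condon [Con94] studied reductions that preserve the exponent of parallel time. Kalai, Raz and Regev [KRR16] used proof systems and quasi-polynomial reductions to prove hardness of approximate linear programming with preprocessing. We know of no earlier lower bound that matches the $\kappa$-dependence of Langevin algorithms on explicitly given instances.

**Sources of the techniques.** Our energy landscape is a variant of the chain of Carmon, Duchi, Hinder and Sidford [CDHS20]. Verifiable computations were embedded in continuous problems in [HY17, Rub16]. Our encoding uses standard tools for probabilistically checkable proofs [BFLS91, LFKN92, RS96, GKR15], the notion of a decoder that may reject [BGH+06], and the idea of updating such a proof incrementally [NPR19]. Representing sinusoids by sigmoids is classical [Bar93]. The relation between the Polyak–Łojasiewicz constant and the low-temperature LSI constant is due to Chewi and Stromme [CS24]; we prove the quantitative form that we need.

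The work here is to realize all of this with one hidden layer. The LSI and the smoothness bound must hold on the whole space, and only polylogarithmic factors may be lost in $\kappa$.

## 2 Preliminaries

### 2.1 Mean-Field Networks

Fix one of the losses $\ell(u)=\log(1+e^{-u})$, $\ell(u)=(1-u)^2/2$ or $\ell(u)=-u$. Each satisfies $\ell'(0)<0$ and $0\le\ell''\le|\ell'(0)|$. Given data $(z_i,y_i)\in\mathbb R^d\times\{\pm1\}$, a loss weight $\omega>0$ and an output scale $\rho>0$, set
$$F(\mu)=F_0(\mu)+\frac12\int\|x\|^2\,\mathrm d\mu,\qquad F_0(\mu)=\omega\sum_{i=1}^n\ell\Big(\rho\, y_i\int\tanh\langle z_i,x\rangle\,\mu(\mathrm dx)\Big).$$
Any temperature and weight decay can be brought to this form by rescaling.

Write $V_\mu=\delta F(\mu)/\delta\mu$, and let $\pi[\mu]\propto e^{-V_\mu}$ be the proximal Gibbs distribution. The functional $\mathcal L$ has a unique minimizer $\pi^*$, and $\pi^*=\pi[\pi^*]$ [NWS22, Chi22].

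### 2.2 Assumptions

Let $\mathsf{FI}(\mu\|\pi)=\mathbb E_\mu\|\nabla\log(\mu/\pi)\|^2$. A distribution $\pi$ satisfies $\mathrm{LSI}(\alpha)$ if $\mathsf{KL}(\mu\|\pi)\le\mathsf{FI}(\mu\|\pi)/(2\alpha)$ for all $\mu$.

**Assumption 2.1 (Smoothness).** For some $L_1,L_2\le L$ and all $\mu,\mu',x,x'$,
$$\|\nabla V_\mu(x)-\nabla V_{\mu'}(x')\|\le L_1W_2(\mu,\mu')+L_2\|x-x'\|.$$

**Assumption 2.2 (Uniform LSI).** Every $\pi[\mu]$ satisfies $\mathrm{LSI}(\alpha)$. So does every conditional Gibbs distribution, that is, every density in $x$ proportional to
$$\exp\Big(-PF\Big(\tfrac1P\big(\delta_x+\delta_{x_2}+\dots+\delta_{x_P}\big)\Big)\Big),\qquad P\ge1,\quad x_2,\dots,x_P\in\mathbb R^d.$$

These are Assumptions 2.1, 2.5 and 2.6(A1) of [OZS26].

### 2.3 Concepts for Parallel Complexity

An *instance* lists the data and the parameters $\omega,\rho$ and $L\ge\alpha>0$ as rational numbers. It has *size at most $M$* if $d$, $n$ and all numerators and denominators are at most $M$ in absolute value. It is *admissible* if Assumptions 2.1 and 2.2 hold. We put $\kappa=L/\alpha$.

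A random vector $X$ *solves* an instance if $W_2(\mathrm{Law}(X),\pi^*)\le2/\sqrt\alpha$. This is a weak requirement. By Lemma A.1, a sample with loss gap or KL error at most $1$ meets it after sufficiently fine rounding.

We model parallel algorithms by Boolean circuits of fan-in two, which may be non-uniform and may receive random bits. Depth measures parallel time and size measures work. Logarithms in complexity bounds are binary.

**Definition 2.3 (Achievable exponent).** A number $\theta\ge0$ is *achievable* if there is a constant $c$ with the following property. For all integers $M\ge4$ and $k\ge1$, some randomized circuit of depth at most $k^\theta(\log M)^c$ and size at most $2^{(\log M)^c}$ solves every admissible instance of size at most $M$ with $\kappa\le k$.

**Definition 2.4 (Depth reduction).** $\mathrm{DR}(\theta)$ is the statement that there is a constant $c$ with the following property. Every single-output circuit of size $S\ge4$ and depth $T\ge1$ has an equivalent circuit of depth at most $T^\theta(\log S)^c$ and size at most $2^{(\log S)^c}$.

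## 3 Parallel Time of Mean-Field Training

This section states the main results. Section 4 describes the construction, and Appendices B and C contain the proofs.

### 3.1 Networks That Evaluate Circuits

**Theorem 3.1 (Hard networks).** There is an absolute constant $c$ such that the following holds. Let $\mathcal C$ be a single-output circuit of size $S\ge4$ and depth $T\ge1$. For an input $w$, put $o_w=2\mathcal C(w)-1$. There are instances $I_w$ with these properties.

**(a)** Only the labels depend on $w$. The size is at most $2^{(\log S)^c}$, and each label is computed from $w$ in depth $(\log S)^c$.

**(b)** Each $I_w$ is admissible, with $\kappa\le T(\log S)^c$, $\alpha\le1$ and $L_1\le\alpha/10$.

**(c)** There are a Gaussian $\mu^0=\mathcal N(x^0,I)$ and numbers $\Delta,\varepsilon^2>0$ such that
$$\mathsf{KL}(\mu^0\|\pi[\mu^0])\le\Delta,\qquad L\Delta/\varepsilon^2\le T(\log S)^c.$$
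The parameters $x^0,\Delta,\varepsilon^2$ are rational, obey the size bound in (a), and do not depend on $w$.

**(d)** There is a unit vector $e$, proportional to the indicator of a fixed set of coordinates, with the following property. If $\mu$ is a random probability measure with $\mathbb E\,\mathsf{FI}(\mu\|\pi[\mu])\le\varepsilon^2$, and $X$ is drawn from $\mu$, then
$$\mathbb P\big(o_w\langle e,X\rangle\ge20/\sqrt\alpha\big)\ge0.99.$$
In particular, this holds for $X\sim\pi^*$.

The bound on $L_1$ in (b) shows that the strong LSI condition of [OZS26, Assumption 2.4] holds as well.

### 3.2 The Exponent under LSI

**Theorem 3.2.** For each of the three losses, the exponent $1$ is achievable, with circuits of size $\mathrm{poly}(M)$. For $0\le\theta<1$, the exponent $\theta$ is achievable if and only if $\mathrm{DR}(\theta)$ holds.

The first assertion is the finite-particle algorithm of [OZS26], run in finite precision. The second rests on Theorem 3.1.

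**Corollary 3.3.** Either no $\theta<1$ is achievable, or every $\theta>0$ is achievable. In the second case, for every $\gamma>0$, every language in $\mathsf P$ has circuits of quasi-polynomial size and depth $O(n^\gamma)$ on inputs of length $n$.

**Remark 3.4 (On the assumption).** If $\mathsf P=\mathsf{NC}$, then $\mathrm{DR}(0)$ holds. An unconditional proof that the exponent is $1$ would therefore separate these classes.

The depth bound in our reduction does not use the bound on work. A sampler of depth $\kappa^\theta\,\mathrm{polylog}(M)$ with arbitrarily many processors would give every circuit of size $S$ an equivalent circuit of depth $S^\theta\,\mathrm{polylog}(S)$. The best general bound known to us is $O(S/\log S)$ [PV76].

### 3.3 The Exponent Beyond LSI

Theorem 3.7 of [OZS26] bounds $\mathbb E\,\mathsf{FI}(\mu_t\|\pi[\mu_t])$ at a random time $t$ of their infinite-particle algorithm. It reaches $\varepsilon^2$ in $O(L\Delta/\varepsilon^2)$ rounds, plus a logarithmic term.

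**Theorem 3.5.** Consider the following task. The input is a network satisfying Assumption 2.1, together with $x^0,\Delta,\varepsilon^2$, all of size at most $M$. It is promised that $\mu^0=\mathcal N(x^0,I)$ satisfies $\mathsf{KL}(\mu^0\|\pi[\mu^0])\le\Delta$ and that $L\Delta/\varepsilon^2\le k$. The law of the output must be within $W_2$-distance $1$ of $\mathbb E\mu$, for some random $\mu$ with $\mathbb E\,\mathsf{FI}(\mu\|\pi[\mu])\le\varepsilon^2$.

If this task has randomized circuits with the depth and size of Definition 2.3, then $\mathrm{DR}(\theta)$ holds.

## 4 Construction of the Hard Networks

A penalty for each violated gate does not serve our purpose. After one wrong gate, the rest of the circuit can be perfectly consistent, and such a configuration can trap the dynamics. We instead give each time step its own block of weights, which stores a checkable encoding of the *entire* history. A block that is close to its correct value pulls the next block toward its correct value. A block that is far from correct exerts almost no pull.

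At the cost of constant factors, assume that $\mathcal C$ consists of NAND gates. Label its nodes by elements of $\{0,1\}^m$, where $m=O(\log S)$ exceeds a large absolute constant. The notation $\mathrm{poly}(m)$ refers to polynomials that do not depend on $\mathcal C$.

A Boolean function of $w$ is *shallow* if it has a circuit of depth $\mathrm{poly}(m)$, and hence of size $2^{\mathrm{poly}(m)}$. A real function of $w$ is *shallow* if it is a linear combination of $2^{\mathrm{poly}(m)}$ shallow bits with fixed coefficients of magnitude at most $2^{\mathrm{poly}(m)}$. By iterated addition, it can be computed to precision $2^{-\mathrm{poly}(m)}$ in depth $\mathrm{poly}(m)$.

### 4.1 A Locally Decodable History

**Lemma 4.1.** Let $T_0=8(m+1)T$. There are an integer $N$ with $2^m\le N\le2^{O(m\log m)}$, an integer $1/\delta$ with $10\le1/\delta\le\mathrm{poly}(m)$, and strings $v_1,\dots,v_{T_0}\in\{\pm1\}^N$ depending on $w$, such that the following holds with $d_0=NT_0$.

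1. The bits of $v_1$ are shallow. A fixed set of $d_0/4$ coordinates of $v=(v_1,\dots,v_{T_0})$ equals $o_w$.
2. A randomized decoder, given $t<T_0$, $j\le N$ and access to $B\in\{\pm1\}^N$, either rejects or returns two signs. For every $B$, it returns a pair other than $(v_t(j),v_{t+1}(j))$ with probability at most $d_0^{-20}$. If $B$ differs from $v_t$ in at most $3\delta N$ places, it rejects with probability at most $d_0^{-20}$.
3. The decoder's coins are uniform on a set of size $2^{\mathrm{poly}(m)}$. Together with $t$ and $j$, they determine the $\mathrm{poly}(m)$ positions that it reads. Once these data and the bits read are fixed, its output is a shallow function of $w$.

Since $m$ is large, each $\mathrm{poly}(m)$ quantity below is at most $\sqrt N$.

### 4.2 The Landscape

**Definition 4.2 (Funnel).** Let $\Lambda\ge1$, $\Gamma\ge4$ and $\eta>0$. A $C^2$ function $f$ is a *$(\Lambda,\Gamma,\eta)$-funnel at $x^\circ$* if:

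- **(F1)** $\|\nabla^2f\|\le\Lambda$ everywhere.
- **(F2)** $\|\nabla f(x^\circ)\|\le\eta$, and $\nabla^2f\succeq(1-\eta)I$ on the unit ball around $x^\circ$.
- **(F3)** $\|x-x^\circ\|\le\Gamma(\|\nabla f(x)\|+\eta)$ for all $x$.

Adding a function whose gradient and Hessian are bounded by $\eta'$ produces a $(\Lambda+\eta',\Gamma,\eta+\eta')$-funnel.

Set
$$H=8/\delta,\qquad K=\lceil200\,\delta^{-2}\ln d_0\rceil,\qquad \bar h=H(1+K),\qquad \nu=2\bar h+1.$$
Define a squashing function and a gate by
$$s(y)=\frac{\int_0^y\cos^{\nu^2}(u/\nu)\,\mathrm du}{\int_0^{\pi\nu/2}\cos^{\nu^2}(u/\nu)\,\mathrm du},\qquad \psi(u)=\mathbb P\Big(\mathrm{Bin}\big(K,\tfrac{1-u}2\big)\le\delta K\Big).$$
Since $\nu^2$ is odd, $s$ is a trigonometric polynomial in $y/\nu$. For $x=(x_1,\dots,x_{T_0})\in(\mathbb R^N)^{T_0}$, put
$$u_t=\frac1N\sum_{j=1}^Nv_t(j)\,s(x_{t,j}),\qquad R(x)=HN\sum_{t=1}^{T_0}\psi(u_{t-1})(1+u_t),\qquad u_0=1. \tag{1}$$

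**Lemma 4.3.** For some $\xi\in(1,H]$, the function $\frac12\|x\|^2-R(x)$ is a $(\Lambda_0,\Gamma,d_0^{-2})$-funnel at $\xi v$, where $\Lambda_0=6HK^2$ and $\Gamma=\lceil5\bar h\sqrt{T_0/\delta}\rceil$.

Formula (1) uses the strings $v_t$, so it appears to require running the circuit. The decoder lets us write down almost the same function without doing so.

**Lemma 4.4.** There is a sum $\tilde R(x)=\sum_kc_k\sin(\langle a_k,x\rangle+\varphi_k)$ with $2^{\mathrm{poly}(m)}$ terms such that the gradient and Hessian of $\tilde R-R$ are bounded by $d_0^{-2}$. The coefficients $c_k$ are shallow. The phases $\varphi_k$ and the frequencies $a_k\in\nu^{-1}\mathbb Z^{d_0}$ do not depend on $w$, and $\|a_k\|\le\mathrm{poly}(m)$.

### 4.3 Realization by tanh Neurons

The Hessian of $\tilde R$ is small only because many large terms cancel. A finite tanh sum can approximate a sinusoid only on a bounded interval, so this cancellation could fail far from the origin. We choose the approximation so that the gradient of the whole network is, up to a uniformly small error, a weighted average of dilates of $\nabla\tilde R$. This preserves the cancellation everywhere.

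**Lemma 4.5.** Let $\tilde R=\sum_kc_k\sin(\langle a_k,\cdot\rangle+\varphi_k)$, and suppose that $\frac12\|x\|^2-\tilde R$ is a $(\Lambda,\Gamma,\eta)$-funnel at $x^\circ$. Let the integer $A\ge2$ bound the number of terms, $\sum_k|c_k|$, $\max_k\|a_k\|$, $\|x^\circ\|$ and $1/\eta$. Then there are an integer $J\le A^{O(1)}$ and a sum
$$W(x_0,x)=\sum_lc'_l\tanh\langle\bar z_l,(x_0,x)\rangle$$
with $A^{O(1)}$ terms such that $\frac12(x_0^2+\|x\|^2)-W$ is an $(O(\Lambda),\Gamma,2\eta)$-funnel at $(J,x^\circ)$.

Each $\bar z_l$ consists of a rational with numerator and denominator at most $A^{O(1)}$, followed by some $a_k$ or by $0$. Each $c'_l$ is either $J^4$ or some $c_k$ times a factor in $[-1,1]$. Given $A$, these factors, $J$ and the $\bar z_l$ do not depend on the $c_k$.

### 4.4 From Funnels to the LSI

**Lemma 4.6.** Let $f$ be a $(\Lambda,\Gamma,\eta)$-funnel at $x^\circ\in\mathbb R^d$ with $\eta\le1/(4\Gamma)$, and suppose that $f-\frac12\|x\|^2$ is bounded. If $\beta\ge3200\Lambda\Gamma^2d$, then the distribution proportional to $e^{-\beta f}$ satisfies $\mathrm{LSI}\big(\beta/(250\Lambda\Gamma^2)\big)$. Moreover,
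$$\int e^{-\beta(f(x)-f(x^\circ))}\,\mathrm dx\le e^\beta(2\pi/\beta)^{d/2}. \tag{2}$$

The resulting condition number is $250\Lambda^2\Gamma^2$. It does not involve the dimension, and for our landscape it is at most $T\,\mathrm{poly}(m)$.

## 5 Conclusion and Discussion

Up to polylogarithmic time factors and quasi-polynomial work, training two-layer mean-field networks with condition number $\kappa$ is as hard to parallelize as general computation of depth $\kappa$. Unless all circuits parallelize, the method of [OZS26] has the best possible exponent, even among algorithms that use no gradients.

The result has three limitations. First, the reduction has quasi-polynomial size, so a running time such as $\kappa^{1/2}d^{0.01}$ is not excluded. Second, the training sets are artificial, and their output scale $\rho$ is small. Their difficulty lies in the landscape seen by a single neuron, so the theorem does not address typical data or the separate dependence on $L_1$. Third, the construction relies on non-convexity and says nothing about log-concave targets.

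## References

[ACV24] N. Anari, S. Chewi, T.-D. Vuong. Fast parallel sampling under isoperimetry. *COLT*, 2024.

[Adl78] L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.

[Bar93] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

[BFLS91] L. Babai, L. Fortnow, L. Levin, M. Szegedy. Checking computations in polylogarithmic time. *STOC*, 1991.

[BGH+06] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[BL00] S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, 2000.

[CDHS20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

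[CEL+22] S. Chewi, M. Erdogdu, M. Li, R. Shen, S. Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. *COLT*, 2022.

[Chi22] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*, 2022.

[Con94] A. Condon. A theory of strict P-completeness. *Comput. Complexity*, 1994.

[CS24] S. Chewi, A. Stromme. The ballistic limit of the log-Sobolev constant equals the Polyak–Łojasiewicz constant. Preprint, 2024.

[Csa76] L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.*, 1976.

[Dog26] E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.

[GKR15] S. Goldwasser, Y. Kalai, G. Rothblum. Delegating computation: interactive proofs for muggles. *J. ACM*, 2015.

[HY17] P. Hubáček, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. *SODA*, 2017.

[KRR16] Y. Kalai, R. Raz, O. Regev. On the space complexity of linear programming with preprocessing. *ITCS*, 2016.

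[LFKN92] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.

[NLK+25] A. Nitanda, A. Lee, D. Tan, M. Sakaguchi, T. Suzuki. Propagation of chaos for mean-field Langevin dynamics and its application to model ensemble. *ICML*, 2025.

[NPR19] M. Naor, O. Paneth, G. Rothblum. Incrementally verifiable computation via incremental PCPs. *TCC*, 2019.

[NWS22] A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.

[OV00] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

[OZS26] Y. Okamoto, H. Zhou, T. Suzuki. Parallel computation algorithms and convergence guarantees for mean-field Langevin dynamics. *NeurIPS*, 2026.

[PV76] M. Paterson, L. Valiant. Circuit size is nonlinear in depth. *Theoret. Comput. Sci.*, 1976.

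[Rei86] J. Reif. Logarithmic depth circuits for algebraic functions. *SIAM J. Comput.*, 1986.

[RS96] R. Rubinfeld, M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.*, 1996.

[Rub16] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

[YFL23] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

[ZS25] H. Zhou, M. Sugiyama. Parallel simulation for log-concave sampling and score-based diffusion models. *ICML*, 2025.

[ZS26] H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

## A Useful Facts

Write
$$\mathrm{Ent}_\pi(g^2)=\int g^2\log\frac{g^2}{\int g^2\,\mathrm d\pi}\,\mathrm d\pi.$$
Then $\mathrm{LSI}(\alpha)$ is equivalent to $\mathrm{Ent}_\pi(g^2)\le\frac2\alpha\int\|\nabla g\|^2\,\mathrm d\pi$ for all bounded Lipschitz $g$. It implies $\mathrm{Var}_\pi(g)\le\frac1\alpha\int\|\nabla g\|^2\,\mathrm d\pi$.

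**Lemma A.1** ([NWS22, Chi22, OV00]). We have $\mathsf{KL}(\mu\|\pi^*)\le\mathcal L(\mu)-\mathcal L(\pi^*)$. If $\pi$ satisfies $\mathrm{LSI}(\alpha)$, then $W_2^2(\mu,\pi)\le\frac2\alpha\mathsf{KL}(\mu\|\pi)$.

**Lemma A.2** ([CEL+22]; also [OZS26, Lemma B.1]). If $\pi\propto e^{-V}$ on $\mathbb R^d$ and $\nabla V$ is $L$-Lipschitz, then $\mathbb E_\mu\|\nabla V\|^2\le\mathsf{FI}(\mu\|\pi)+2Ld$.

**Lemma A.3** (Bakry–Émery criterion; see [BL00]). If $\nabla^2V\succeq aI$ on an open convex set, then the distribution proportional to $e^{-V}$ on that set satisfies $\mathrm{LSI}(a)$.

**Lemma A.4** (Rothaus; [BGL14, Lemma 5.1.4]). For every constant $a$, we have $\mathrm{Ent}_\pi((g+a)^2)\le\mathrm{Ent}_\pi(g^2)+2\int g^2\,\mathrm d\pi$.

**Lemma A.5** (Low-degree test [RS96]). Let $q\ge2D+2$ be prime. For $p:\mathbb F_q^k\to\mathbb F_q$, put
$$p^{(h)}(x)=\sum_{i=1}^{D+1}(-1)^{i+1}\binom{D+1}ip(x+ih).$$
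If $p$ is a polynomial of total degree at most $D$, then $p^{(h)}=p$ for all $h$. If $\mathbb P_{x,h}(p^{(h)}(x)\ne p(x))\le\gamma\le\frac1{10(D+2)^2}$, then $p$ differs from such a polynomial on at most a $2\gamma$ fraction of points.

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

**The potential.** By Lemmas 4.3 and 4.4, $\frac12\|x\|^2-\tilde R$ is a $(\Lambda_0+1,\Gamma,2d_0^{-2})$-funnel. Apply Lemma 4.5 with one value $A=2^{\mathrm{poly}(m)}$ that is valid for all $w$. In dimension $d=d_0+1$ we obtain
$$g(x)=\tfrac12\|x\|^2-\sum_lc'_l\tanh\langle\bar z_l,x\rangle.$$
This is an $(L-1,\Gamma,4d_0^{-2})$-funnel at $x^\circ=(J,\xi v)$, for an integer $L\le\mathrm{poly}(m)$. The $c'_l$ are shallow, and the $\bar z_l$ are fixed rational vectors.

Set $\alpha=1/(250L\Gamma^2)$, and let $\beta$ be the least perfect square that is at least $10^6L\Gamma^2d$. Choose an integer $Q$ with $100\le Q\le2^{\mathrm{poly}(m)}$ that bounds the number of terms, all $|c'_l|$ and $\|\bar z_l\|$, $d_0^2$ and $1/\alpha$.

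**The data.** For each $l$, take $2Q^6$ copies of the input $\bar z_l/\sqrt\beta$. Choose their labels so that $Q^{-5}$ times their sum is within $4Q^{-5}$ of $c'_l$. This is done in depth $\mathrm{poly}(m)$ by approximating $c'_l$ and giving the label $+1$ to an initial segment of the copies. Put
$$\rho=Q^{-6},\qquad \omega=\beta Q/|\ell'(0)|.$$
Then $n\le2Q^7$, and (a) holds. No input vector has been rounded.

**Admissibility.** Write $\bar z_i=\sqrt\beta z_i$ and $f_\mu(x)=V_\mu(\sqrt\beta x)/\beta$. For some numbers $|r_i|\le\rho$ depending on $\mu$,
$$f_\mu(x)=\tfrac12\|x\|^2-Q^{-5}\sum_{i=1}^n\frac{\ell'(r_i)}{\ell'(0)}\,y_i\tanh\langle\bar z_i,x\rangle,\qquad\Big|\frac{\ell'(r_i)}{\ell'(0)}-1\Big|\le\rho.$$
Since $|\tanh'|,|\tanh''|\le1$, the gradient and Hessian of $f_\mu-g$ are bounded by
$$(4Q^{-5}\cdot Q+Q^{-5}n\rho)\,Q^2\le6Q^{-2}.$$

Rescale a conditional Gibbs potential in the same way. Its gradient has the same form as $\nabla f_\mu$, with $r_i$ now depending on $x$. Its Hessian has one additional term, which comes from $\ell''$ and has norm at most $Q^{-5}n\rho Q^2/P\le2Q^{-2}$.

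All these rescaled potentials are therefore $(L,\Gamma,5d_0^{-2})$-funnels at $x^\circ$. Each differs from $\frac12\|x\|^2$ by a bounded function. Also $5d_0^{-2}\le1/(4\Gamma)$, since $\Gamma^2\le d_0$. Applying Lemma 4.6 and undoing the rescaling gives Assumption 2.2.

Assumption 2.1 holds with $L_2=L$ and
$$L_1\le\omega\rho^2|\ell'(0)|\sum_i\|z_i\|^2\le2Q^{-2}\le\alpha/10.$$
Finally, $\kappa=250L^2\Gamma^2\le T\,\mathrm{poly}(m)$. This proves (b).

**Initialization.** Let $x^0=\sqrt\beta\,(J,0)$ and $X\sim\mu^0$. By (F1) and (F2), $f_{\mu^0}(x)-f_{\mu^0}(x^\circ)\le1+L\|x-x^\circ\|^2$. Using (2) and the entropy of a Gaussian,
$$\mathsf{KL}(\mu^0\|\pi[\mu^0])\le\beta+\beta\big(1+L\,\mathbb E\|X/\sqrt\beta-x^\circ\|^2\big)\le\beta\big(2+L+LH^2d_0\big).$$
Take $\Delta=2\beta LH^2d_0$ and $\varepsilon^2=\beta d_0/(10^4\Gamma^2)$. Then $L\Delta/\varepsilon^2=2\cdot10^4L^2H^2\Gamma^2\le T\,\mathrm{poly}(m)$, which proves (c).

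**Reading the output.** Let $\mu$ and $X$ be as in (d). Condition on $\mu$, apply (F3) to $f_\mu$, and use Lemma A.2. This gives
$$\mathbb E\|X/\sqrt\beta-x^\circ\|^2\le\frac{2\Gamma^2(\varepsilon^2+2Ld)}\beta+\frac18\le2\cdot10^{-4}d_0+1.$$
Let $e$ be the normalized indicator of the coordinates in Lemma 4.1(1). Then $o_w\langle e,x^\circ\rangle\ge\sqrt{d_0}/2$. By Markov's inequality, with probability at least $0.99$ we have $\|X/\sqrt\beta-x^\circ\|\le\sqrt{d_0}/4$. On that event,
$$o_w\langle e,X\rangle\ge\sqrt{\beta d_0}/4\ge20/\sqrt\alpha.\qquad\square$$

### B.2 Proof of Theorem 3.2

**The exponent $1$ is achievable.** We use [OZS26, Theorem 4.3, Theorem C.7 and Lemma C.3]. Besides Assumptions 2.1 and 2.2, these results require that $F_0$ be convex. They also require that its Bregman divergence between two $P$-point empirical measures differing in one point be at most $B/P^2$. Here both conditions hold, with $B=2\omega n\rho^2$.

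Run their Algorithm 2′ with $P$ particles, $N_0$ intervals of length $h=1/(20L)$, $M_0$ grid points per interval and $J_0\ge N_0$ Picard iterations. It uses at most $N_0+J_0$ rounds, each with at most $PM_0J_0$ gradient evaluations.

For a law $\mu^{(P)}$ of $P$ particles with empirical measure $\hat\mu$, define the gap
$$G(\mu^{(P)})=\mathbb EF(\hat\mu)+\frac1P\int\mu^{(P)}\log\mu^{(P)}-\mathcal L(\pi^*).$$
The cited results bound the gap of the output by a constant times
$$e^{-N_0/(20\kappa)}G_0+\frac BP+\frac{\kappa d}{M_0}+\Big(\frac{\mathsf{FI}_0}{\alpha P}+\kappa d\Big)2^{N_0-J_0}.$$
Here $G_0$ is the initial gap, and $\mathsf{FI}_0$ is the initial Fisher information relative to the $P$-particle Gibbs distribution.

Start from independent standard Gaussians. Then $G_0\le\sup F_0-\inf F_0$ and $\mathsf{FI}_0/P\le\sup_{\mu,x}\|\nabla V_\mu(x)-x\|^2$. Both are at most $\mathrm{poly}(M)$. We may assume $k\le M^2$, since $\kappa\le M^2$. Thus $N_0,J_0=O(k\log M)$ and $P,M_0=\mathrm{poly}(M)$ make the gap at most $1$.

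The output law is exchangeable. By convexity of $F$ and subadditivity of entropy, the law $\mu$ of its first particle satisfies $\mathcal L(\mu)-\mathcal L(\pi^*)\le1$. Lemma A.1 gives $W_2(\mu,\pi^*)\le\sqrt{2/\alpha}$.

The particle drift is $2L$-Lipschitz [OZS26, Lemma C.1]. Each round therefore multiplies the largest root-mean-square rounding error by at most $1+2Lh\le2$. Working with $\mathrm{poly}(M)$ bits makes the total error less than $1/(2\sqrt\alpha)$. At this precision, arithmetic and elementary functions have polynomial size and polylogarithmic depth [Rei86], and so does Gaussian sampling by the Box–Muller formula. The resulting circuit has size $\mathrm{poly}(M)$ and depth $k\,\mathrm{polylog}(M)$.

**$\mathrm{DR}(\theta)$ implies achievability.** Apply $\mathrm{DR}(\theta)$ to each output bit of this circuit, treating its random bits as inputs.

**Achievability implies $\mathrm{DR}(\theta)$.** Given $\mathcal C$ and $w$, compute the labels of $I_w$. Run the assumed circuit to obtain $X'$, and return the sign of $\langle e,X'\rangle$.

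We can couple $X'$ with $X\sim\pi^*$ so that $\mathbb E\|X'-X\|^2\le4/\alpha$. Then $\|X'-X\|<20/\sqrt\alpha$ with probability at least $0.99$. By Theorem 3.1(d), the returned sign equals $o_w$ with probability at least $0.98$.

The majority of $O(S)$ independent copies errs with probability less than the reciprocal of the number of inputs $w$. Some fixed choice of the random bits is therefore correct for all $w$ [Adl78]. By Theorem 3.1(a) and (b), the resulting circuit has depth $T^\theta\,\mathrm{polylog}(S)$ and size $2^{\mathrm{polylog}(S)}$. $\square$

### B.3 Proofs of Corollary 3.3 and Theorem 3.5

Applying $\mathrm{DR}(\theta)$ twice gives $\mathrm{DR}(\theta^2)$, with a larger constant. So if $\mathrm{DR}(\theta)$ holds for one $\theta<1$, it holds for every positive exponent. Corollary 3.3 now follows from Theorem 3.2 and the fact that languages in $\mathsf P$ have polynomial-size circuits.

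For Theorem 3.5, repeat the last part of Appendix B.2 with the parameters from Theorem 3.1(c). The output can be coupled, with mean-square error at most $1\le4/\alpha$, to a vector $X$ covered by Theorem 3.1(d). The rest of the argument is unchanged. $\square$

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

**Tables.** Fix a prime $q\in[1000m,2000m]$ and write $\mathbb F=\mathbb F_q$. A *table* is a function $\mathbb F^{3m}\to\mathbb F$. Its argument is $(z,a)$, with $z\in\mathbb F^m$ and $a=(a',a'')\in\mathbb F^{2m}$. Functions of $z$ alone are also regarded as tables.

Let $Y_t(z)$ be the multilinear polynomial that equals the value of node $z$ when this node has depth at most $t$, and equals $0$ at all other points of $\{0,1\}^m$. Each value of $Y_0$ is a linear form in $w$ modulo $q$, so its bits are shallow.

Let $E_t(z,a',a'')$ be the multilinear extension of the indicator that $z$ is a gate of depth between $1$ and $t$ with ordered children $a',a''$. For any $Y:\mathbb F^m\to\mathbb F$, define
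$$G^t_0[Y](z,a)=E_t(z,a)\big(1-Y(a')Y(a'')\big),$$
$$G^t_i[Y]=G^t_{i-1}[Y]\big|_{a_i=0}+G^t_{i-1}[Y]\big|_{a_i=1}\qquad(1\le i\le2m),$$
and put $\Phi_t[Y]=Y_0+G^t_{2m}[Y]$.

The function $\Phi_t[Y]$ depends only on $z$ and is multilinear. At an input node it equals the input bit. At a gate of depth at most $t$ with children $a',a''$ it equals $1-Y(a')Y(a'')$. At the other Boolean points it is zero. Induction on depth gives
$$\Phi_t[Y]=Y\iff Y=Y_t,\qquad\text{and}\qquad\Phi_{t+1}[Y_t]=Y_{t+1}. \tag{3}$$

**States.** Write $G^t[Y]$ for the list $(G^t_0[Y],\dots,G^t_{2m}[Y])$. For $0\le t<2T$, consider the list of $6m+5$ tables
$$\big(Y_t,\ G^t[Y_t],\ G^{t+1}[Y_t],\ Y_{t+1},\ G^{t+1}[Y_{t+1}]\big).$$
The *states* are the prefixes of these lists of length at least $2m+2$, ordered by $t$ and then by length. There are $T_0$ states. The successor of a state either appends one table or keeps only the last $2m+2$ tables.

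Every table is a polynomial of total degree at most $D=5m$. Every table after the first is given by a *rule* involving at most two values of earlier tables. The rules are the definitions of $G_0$ and $G_i$, and $Y_{t+1}=Y_0+G^{t+1}_{2m}[Y_t]$. In a rule, $Y(a')$ means the entry at $(a',0)$.

Suppose that polynomials $p_1,p_2,\dots$ of degree at most $D$ satisfy the rules of a given state and also the identity $p_1=Y_0+p_{2m+2}$. Then $Y=p_1(\cdot,0)$ satisfies $p_1=\Phi_t[Y]$. By (3), $p_1=Y_t$, and the rules force the remaining tables to be correct. Each state is thus the unique low-degree solution of $O(m)$ polynomial identities, each of degree at most $13m$.

**Strings.** Pad a state with zero tables to length $6m+5$, and write each entry as $\lceil\log_2q\rceil$ signs. This is the first half of its string. The second half has the same length and repeats the sign $2Y_t(z_{\rm out})-1$, where $Y_t$ is the first table and $z_{\rm out}$ is the output node.

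This defines $N$ and $v_1,\dots,v_{T_0}$. The repeated sign is $o_w$ whenever $t\ge T$, which covers half of the states. The first state consists of $Y_0$ and zero tables. This proves item 1.

**The decoder.** Put $\gamma=1/(10(D+2)^2)$, and choose $\delta$ so that
$$\gamma_1:=6\delta(6m+5)\lceil\log_2q\rceil\le\frac{\gamma}{4(D+2)}.$$
Interpret the non-padding part of the first half of $B$ as tables, reducing entries modulo $q$. To *read* a table $p$ at $x$, take the most frequent value of $p^{(h)}(x)$ over $r$ independent uniform directions $h$. The decoder proceeds as follows.

1. For each table, test $p^{(h)}(x)=p(x)$ at $r$ random pairs $(x,h)$. Reject if more than a $\gamma/2$ fraction of these tests fail.
2. Check each identity at $r$ random points, using reads. Reject if any check fails.
3. Compute the two requested bits using at most three reads. If the successor appends a table, use its rule.

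If a table fails the test with probability greater than $\gamma$, then Step 1 rejects except with probability $e^{-\gamma^2r/2}$. Otherwise, by Lemma A.5, each table is $2\gamma$-close to a polynomial of degree at most $D$. For fixed $x$, each point $x+ih$ is uniform. So $p^{(h)}(x)$ equals the value of that polynomial with probability at least $1-2\gamma(D+1)\ge0.9$, and a read errs with probability at most $e^{-r/4}$.

Suppose that no read errs. If the nearby polynomials form the true state, Step 3 is correct. If they do not, some identity fails. By the Schwartz–Zippel lemma, all $r$ points miss this failure with probability at most $(13m/q)^r$.

Now suppose that $B$ is within distance $3\delta N$ of the true string. Each table is then $\gamma_1$-close to its true value, and fails the test with probability at most $(D+2)\gamma_1\le\gamma/4$. Step 1 rejects with probability at most $(6m+5)e^{-\gamma^2r/8}$. Step 2 rejects only if a read errs.

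A suitable $r=\mathrm{poly}(m)$ makes the sum of all these errors at most $d_0^{-20}$. This proves item 2. The queries are non-adaptive, and $w$ enters only through $\mathrm{poly}(m)$ values of $Y_0$. Any function of $\mathrm{poly}(m)$ bits has depth $\mathrm{poly}(m)$, which proves item 3. $\square$

### C.2 Proof of Lemma 4.3

**Properties of $s$.** Put $\bar y=\pi\nu/2\ge3\bar h$. By Wallis' inequalities, the denominator in the definition of $s$ lies in $[1,3/2]$. The function $s$ is odd, increases from $-1$ to $1$ on $[-\bar y,\bar y]$, and satisfies $s(y+2\bar y)=-s(y)$. The bounds $1-u^2/2\le\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$ give
$$|s|,|s'|,|s''|\le1\ \text{ on }\mathbb R,\qquad s'\ge1/3\ \text{ on }[-1,1].$$
On $[0,\bar y)$ we have $s''=-\nu\tan(y/\nu)\,s'\le-ys'$. Hence
$$1-s(y)=\int_y^{\bar y}s'\le s'(y)/y\qquad(0<y\le\bar y). \tag{4}$$

**Properties of $\psi$.** With $p=(1-u)/2$, we have $\psi'(u)=\frac K2\,\mathbb P(\mathrm{Bin}(K-1,p)=\lfloor\delta K\rfloor)$. Thus $0\le\psi'\le K/2$. Differentiating again gives $|\psi''|\le K^2$. For $u\ge1-\delta$, these formulas and Hoeffding's inequality give
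$$1-\psi,\ \psi',\ |\psi''|\ \le\ K^2\,\mathbb P(\mathrm{Bin}(K,p)\ge\delta K-2)\le K^2e^{-\delta^2K/8}\le d_0^{-20}. \tag{5}$$

Since $s$ is odd, flipping coordinates reduces the lemma to the case $v\equiv1$. Let $f=\frac12\|x\|^2-R$.

**Smoothness.** In a direction $\zeta=(\zeta_t)$, the first and second derivatives of $u_t$ are at most $\|\zeta_t\|/\sqrt N$ and $\|\zeta_t\|^2/N$ in absolute value. The second derivative of the $t$-th term of $R$ is therefore bounded by
$$H\big[(2K^2+K)\|\zeta_{t-1}\|^2+K\|\zeta_{t-1}\|\|\zeta_t\|+\|\zeta_t\|^2\big].$$
Summing gives $\|\nabla^2R\|\le5HK^2$, which proves (F1).

**A small gradient forces every block to be nearly correct.** We have
$$\partial_{t,j}f=x_{t,j}-h_ts'(x_{t,j}),\qquad h_t=H\big[\psi(u_{t-1})+\psi'(u_t)(1+u_{t+1})\big],$$
where the second term of $h_t$ is absent for $t=T_0$. Thus $H\psi(u_{t-1})\le h_t\le\bar h$.

Suppose that $H/2\le h\le\bar h$ and $|y-hs'(y)|\le1$. Then $|y|\le\bar y$, so $s'(y)\ge0$ and $y\ge-1$. On $[-1,1]$ we have $hs'\ge H/6>2$, so in fact $y>1$. By (4), $1-s(y)\le(y+1)/(hy)\le4/H=\delta/2$. Since $1-s\le2$, it follows that for every real $y$,
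$$1-s(y)\le\delta/2+2\,(y-hs'(y))^2.$$

Averaging over a block shows that $\psi(u_{t-1})\ge1/2$ implies $1-u_t\le\delta/2+2\|\nabla f\|^2/N$. Let $\mathcal G=\{x:u_t\ge1-\delta\text{ for all }t\}$. Induction on $t$, using (5), gives
$$\|\nabla f(x)\|^2\le\delta N/4\ \Longrightarrow\ x\in\mathcal G. \tag{6}$$

**The landscape on $\mathcal G$.** Let $\phi(y)=y^2/2-Hs(y)$ and $\bar f(x)=\sum_{t,j}\phi(x_{t,j})$. Up to a constant,
$$f-\bar f=HN\sum_t(1-\psi(u_{t-1}))(1+u_t).$$
By (5), the gradient and Hessian of this function are at most $d_0^{-2}$ on $\mathcal G$.

We have $\phi''\ge1$ on $[0,\bar y]$ and $\phi'(1)<0\le\phi'(H)$. So $\phi'$ has a root $\xi\in(1,H]$, and (4) gives $1-s(\xi)\le1/H$. Moreover,
$$|y-\xi|\le2H|\phi'(y)|\qquad\text{for all }y. \tag{7}$$
On $[0,\bar y]$ this follows from $\phi''\ge1$. On $[-\bar y,0]$ it follows from $|\phi'(y)|\ge\max(1,|y|)$. For $|y|\ge\bar y$ it follows from $|\phi'(y)|\ge|y|/2$.

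Let $x^\circ=\xi\mathbf 1$. On the unit ball around $x^\circ$, all coordinates lie in $[0,\bar y]$, and $u_t\ge1-1/H-N^{-1/2}\ge1-\delta$. This proves (F2).

On $\mathcal G$, (7) gives $\|x-x^\circ\|\le2H(\|\nabla f\|+d_0^{-2})$. Outside $\mathcal G$, the formula for $\nabla f$ and (6) give
$$\|x-x^\circ\|\le\|\nabla f\|+2\bar h\sqrt{NT_0}\le\big(1+4\bar h\sqrt{T_0/\delta}\big)\|\nabla f\|.$$
This proves (F3). $\square$

### C.3 Proof of Lemma 4.4

Write $s_{t,j}=s(x_{t,j})\in[-1,1]$. For $t\ge2$, perform the following experiment.

1. Draw $B\in\{\pm1\}^N$ with independent entries of means $s_{t-1,1},\dots,s_{t-1,N}$.
2. Draw independent uniform indices $i_1,\dots,i_K,j$. Draw fresh independent signs $\sigma_1,\dots,\sigma_K$, where $\sigma_k$ has mean $s_{t-1,i_k}$.
3. Run the decoder $K+1$ times on $B$ with index $t-1$, obtaining estimates $\hat v_{t-1}(i_k)$ and $\hat v_t(j)$.

Set $Z_t=0$ if some run rejects, or if $\sigma_k\ne\hat v_{t-1}(i_k)$ for more than $\delta K$ values of $k$. Otherwise set $Z_t=1+\hat v_t(j)s_{t,j}$. Put $Z_1=1+u_1$ and
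$$\tilde R=HN\sum_t\mathbb EZ_t.$$

**Form of $\tilde R$.** Fix the indices and the decoder's coins. The experiment then involves $\mathrm{poly}(m)$ random signs. Each pattern of these signs has probability equal to a product of factors $(1\pm s_{t-1,i})/2$. Given the pattern, $Z_t$ is affine in $s_{t,j}$, with shallow coefficients in $\{0,\pm1\}$.

Hence $\tilde R$ is a polynomial of degree $\mathrm{poly}(m)$ in the $s_{t,j}$, with shallow coefficients. Expanding each $s_{t,j}$ into sinusoids gives the stated form. The number of possible frequencies is at most $(2d_0+1)^{\mathrm{poly}(m)}=2^{\mathrm{poly}(m)}$.

**Approximation.** Let $\mathcal A$ be the event that $\sigma_k\ne v_{t-1}(i_k)$ for at most $\delta K$ values of $k$. These disagreements are independent, and each has probability $p=(1-u_{t-1})/2$. Therefore $Z_t^*=\mathbf 1_{\mathcal A}\,(1+v_t(j)s_{t,j})$ has mean $\psi(u_{t-1})(1+u_t)$.

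We have $Z_t=Z_t^*$ unless a run returns a wrong pair, or $\mathcal A$ occurs and a run rejects. The first event has probability at most $(K+1)d_0^{-20}$. For the second there are two cases.

- If $p\ge2\delta$, then $\mathbb P(\mathcal A)\le e^{-2\delta^2K}$.
- If $p<2\delta$, then $B$ is within distance $3\delta N$ of $v_{t-1}$, except with probability $e^{-2\delta^2N}$. When it is, some run rejects with probability at most $(K+1)d_0^{-20}$.

Since $Z_t,Z_t^*\in[0,2]$, summing over $t$ gives $\sup|\tilde R-R|\le d_0^{-10}$.

The difference $\tilde R-R$ is a trigonometric polynomial whose frequencies in each variable are at most $D'=\mathrm{poly}(m)$. By Bernstein's inequality, its partial derivatives of orders one and two are at most $D'^2d_0^{-10}$. Its gradient and Hessian are therefore at most $D'^2d_0^{-9}\le d_0^{-2}$. $\square$

### C.4 Proof of Lemma 4.5

All implied constants in this proof are absolute. Let $U=C_0A^7$ for a large integer $C_0$, and let $J=U^{11}$. The derivatives of $\tilde R$ of order $i\le3$ are bounded by $A^{i+1}$, and $\|\nabla^2\tilde R\|\le\Lambda+1$.

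**A network of infinite width.** Let $\Theta=1+\zeta/U$, where $\zeta$ has density $(1-|\zeta|)_+$. Then
$$\mathbb E\cos(\Theta b+\varphi)=\cos(b+\varphi)\,\chi(b),\qquad\chi(b)=\Big(\frac{\sin(b/2U)}{b/2U}\Big)^2.$$
The Fourier transform of $\tanh'$ is $\hat\sigma(t)=\pi t/\sinh(\pi t/2)$, and $\hat\sigma(1)>1$. Define
$$\Psi(\tau,x)=\frac1{\hat\sigma(1)}\sum_kc_k\int_{\mathbb R}\cos(b+\varphi_k)\,\chi(b)\tanh(\langle a_k,x\rangle-\tau b)\,\mathrm db.$$

For $\tau\ne0$, differentiate in $x$, insert the expectation over $\Theta$, and substitute $u=\langle a_k,x\rangle-\tau b$. This gives
$$\nabla_x\Psi(\tau,x)=\mathbb E\Big[\frac{\hat\sigma(\Theta/\tau)}{|\tau|\,\hat\sigma(1)}\,(\nabla\tilde R)\Big(\frac{\Theta x}\tau\Big)\Big]. \tag{8}$$
The functions $t\hat\sigma(t)$ and $t^2\hat\sigma(t)$ are bounded, and $\Theta\ge1/2$. So (8) and its derivative in $x$ imply
$$\|\nabla_x\Psi\|=O(A^2),\qquad\|\nabla_x^2\Psi\|=O(\Lambda)\qquad\text{for all }(\tau,x). \tag{9}$$
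The case $\tau=0$ follows by dominated convergence.

**Discretization.** Obtain $\bar\Psi$ by replacing each integral with its Riemann sum on $[-U^3,U^3]$ with spacing $U^{-4}$. The omitted tail satisfies $\int_{|b|>U^3}\chi\le8/U$.

The error of a Riemann sum is at most the spacing times the total variation of the integrand. As functions of $b$, both $\tanh'(u-\tau b)$ and $\tanh''(u-\tau b)$ have total variation $O(1)$, uniformly in $u$ and $\tau$. The factor $\cos(b+\varphi_k)\chi(b)$ has total variation $O(U^3)$ on the interval. Hence, uniformly in $(\tau,x)$,
$$\|\nabla_x(\bar\Psi-\Psi)\|+\|\nabla_x^2(\bar\Psi-\Psi)\|=O(A^3/U). \tag{10}$$
Term-by-term differentiation shows that the first and second derivatives of $\bar\Psi$ that involve $\tau$ are $O(U^{10})$.

**Pinning $\tau$ near $1$.** Define
$$W(x_0,x)=\bar\Psi(x_0/J,x)+J^4\tanh(x_0/J^3),\qquad g=\tfrac12(x_0^2+\|x\|^2)-W.$$
This $W$ has the stated form. The first and second derivatives of its first summand that involve $x_0$ are $O(1/U)$. The function $\phi_0(x_0)=x_0^2/2-J^4\tanh(x_0/J^3)$ satisfies $|\phi_0''-1|\le J^{-2}$ and $|\phi_0'(J)|\le J^{-3}$. Together with (9) and (10), these bounds give (F1) with constant $O(\Lambda)$.

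Let $y=(x_0-J,\,x-x^\circ)$. The same bounds give $\|\nabla g-y\|\le\|y\|/2+C_1A^2$, with $C_1\ge1$ independent of $C_0$. So if $\|y\|\ge4C_1A^2$, then $\|y\|\le4\|\nabla g\|$, and (F3) holds at that point.

If $\|y\|\le4C_1A^2$, then $\|x\|=O(A^2)$, and both $\tau=x_0/J$ and $\Theta/\tau$ equal $1+O(1/U)$. By (8) and (10), the gradient and Hessian of $g$ are within $O(A^6/U)$ of those of
$$\tfrac12(x_0-J)^2+\tfrac12\|x\|^2-\tilde R(x).$$
This function is a $(\Lambda,\Gamma,\eta)$-funnel at $(J,x^\circ)$. For large $C_0$, the error is at most $1/A\le\eta$. This proves (F2) and the remaining case of (F3). $\square$

### C.5 Proof of Lemma 4.6

Translate so that $x^\circ=0$ and $f(0)=0$. Let $\pi\propto e^{-\beta f}$ and $\mathcal E(g)=\int\|\nabla g\|^2\,\mathrm d\pi$. Test functions are bounded and Lipschitz. By (F3),
$$\|x\|\le2\Gamma\|\nabla f(x)\|\qquad\text{whenever }\|x\|\ge1/2. \tag{11}$$

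Integration by parts gives
$$\beta^2\int g^2\|\nabla f\|^2\,\mathrm d\pi=\beta\int\big(g^2\operatorname{tr}\nabla^2f+2g\langle\nabla g,\nabla f\rangle\big)\,\mathrm d\pi.$$
By Young's inequality,
$$\beta^2\int g^2\|\nabla f\|^2\,\mathrm d\pi\le2\beta\Lambda d\int g^2\,\mathrm d\pi+4\mathcal E(g). \tag{12}$$

**The partition function.** Taking $g=1$ and using (11) gives $\pi(\|x\|\ge1/2)\le32\Lambda\Gamma^2d/\beta\le0.01$. For $\|x\|\le1/2$, (F2) gives $f(x)\ge-1/8\ge\|x\|^2/2-1/4$. These two facts imply (2).

**Functions vanishing on $\{\|x\|\le1/2\}$.** Let $g$ be such a function. By (11), the first term on the right of (12) is at most half of the left side. Thus
$$\beta^2\!\int g^2\|\nabla f\|^2\,\mathrm d\pi\le8\mathcal E(g),\qquad\beta^2\!\int g^2\|x\|^2\,\mathrm d\pi\le32\Gamma^2\mathcal E(g),\qquad\int g^2\,\mathrm d\pi\le\frac{\mathcal E(g)}\beta. \tag{13}$$

Normalize $g$ so that $\mu=g^2\pi$ is a probability measure, and let $\gamma_\beta=\mathcal N(0,I/\beta)$. The Gaussian LSI and (13) give
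$$\mathsf{KL}(\mu\|\gamma_\beta)\le\frac1{2\beta}\int\|2\nabla g-\beta g\nabla f+\beta gx\|^2\,\mathrm d\pi\le\frac{66\Gamma^2}\beta\mathcal E(g).$$
For $\|x\|\ge1/2$ we have $f(x)\le\Lambda\|x\|^2$. By (2), at such points $\log(\gamma_\beta/\pi)\le\beta f+\beta\le5\beta\Lambda\|x\|^2$. Integrating against $\mu$ and using (13), we obtain
$$\mathrm{Ent}_\pi(g^2)=\mathsf{KL}(\mu\|\gamma_\beta)+\mathbb E_\mu\log\frac{\gamma_\beta}{\pi}\le\frac{226\Lambda\Gamma^2}\beta\mathcal E(g). \tag{14}$$
By homogeneity, the resulting bound holds without the normalization.

**General functions.** Let $\mathbb B$ be the unit ball. By (F2) and Lemma A.3, the conditional distribution $\pi_{\mathbb B}$ satisfies $\mathrm{LSI}(\beta/2)$. Write a test function as $g+a$, where $a$ is constant and $\int_{\mathbb B}g\,\mathrm d\pi=0$. Then $\int_{\mathbb B}g^2\,\mathrm d\pi\le2\mathcal E(g)/\beta$.

Choose a $4$-Lipschitz angle $\vartheta(x)$ with $\sin\vartheta=0$ on $\{\|x\|\le1/2\}$, and with $\vartheta$ constant and $\cos\vartheta=0$ outside $\mathbb B$. Put $g_1=g\cos\vartheta$ and $g_2=g\sin\vartheta$. Then
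$$\mathcal E(g_1)+\mathcal E(g_2)=\mathcal E(g)+\int_{\mathbb B}g^2\|\nabla\vartheta\|^2\,\mathrm d\pi\le2\mathcal E(g).$$
Applying (13) to $g_2$ gives $\int g^2\,\mathrm d\pi\le4\mathcal E(g)/\beta$. Since $g_1$ is supported in $\mathbb B$,
$$\mathrm{Ent}_\pi(g_1^2)=\pi(\mathbb B)\,\mathrm{Ent}_{\pi_{\mathbb B}}(g_1^2)+\log\frac1{\pi(\mathbb B)}\int g_1^2\,\mathrm d\pi\le\frac4\beta\mathcal E(g_1)+\int g^2\,\mathrm d\pi.$$

The functional $\mathrm{Ent}_\pi$ is convex and positively homogeneous, so $\mathrm{Ent}_\pi(g^2)\le\mathrm{Ent}_\pi(g_1^2)+\mathrm{Ent}_\pi(g_2^2)$. Combining this with (14) for $g_2$ and Lemma A.4,
$$\mathrm{Ent}_\pi\big((g+a)^2\big)\le\frac{452\Lambda\Gamma^2}\beta\mathcal E(g)+3\int g^2\,\mathrm d\pi\le\frac{500\Lambda\Gamma^2}\beta\mathcal E(g).$$
This is $\mathrm{LSI}\big(\beta/(250\Lambda\Gamma^2)\big)$. $\square$
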